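# A SHARP CONTAMINATION THRESHOLD FOR MINIMAX ESTIMATION OF NORMAL LOCATION WITH APPROXIMATELY KNOWN SCALE AND NO SYMMETRY

Claude

*Autonomous unpublished manuscript*

## Summary

Huber's minimax variance theorem for the $\epsilon$-contaminated normal distribution assumes a known scale and symmetric contamination. We relax both assumptions and compare all translation equivariant estimates by their uniform asymptotic variance. A threshold appears at $\epsilon^*\approx0.0155$. Above it no estimate attains Huber's bound, even if the scale is known up to an arbitrarily small relative error $\zeta$. Below it the bound is attained when $\zeta$ is small enough. It is also attained with a completely unknown scale, provided that $\epsilon$ is sufficiently small, or that $\epsilon<\epsilon^*$ and the contamination lies at least $1.803$ standard deviations from the centre. For $\epsilon<0.325$ the minimax variance is determined up to $o(\zeta^2)$. The optimal estimates are built from the median of a density estimate with a flat top.

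*AMS subject classification:* Primary 62F35; Secondary 62C20, 62G20.

*Key words and phrases:* Location and scale parameters, asymmetric contamination, minimax variance, density estimation, nuisance parameter.

## 1. Introduction and estimation

Ahmad [1] expresses the parameters of a density $f(x)=\sigma^{-1}g((x-\mu)/\sigma)$ through $\int f^2$ and $\int xf^2$, and estimates them by inserting a density estimate. One formula serves for all shapes $g$, which enter only through calibrating constants. Thus $g$ need not be symmetric, and the formula is judged by its variance, as in Bickel and Lehmann [3]. He ends by suggesting that such estimates are robust and can compete with L and M estimates. This raises a basic question: how small can the worst-case variance of a single location formula be, when the scale is uncertain and there is no symmetry?

We study this in the gross-error model. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $q=1-\epsilon$ and

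$$\mathcal P_\sigma=\{q\Phi(\cdot/\sigma)+\epsilon H:\ H\text{ arbitrary}\}.\tag{1}$$

The data are a random sample from a translate of some $F\in\mathcal P_\sigma$, where $|\log\sigma|\le\zeta$. The case $\zeta=\infty$ is that of a completely unknown scale. We say that translation equivariant estimates $T_n$ *attain* $v$ if there are constants $c_n(\sigma,F)$ such that

$$\limsup_{n}\ \sup_{|\log\sigma|\le\zeta}\ \sup_{F\in\mathcal P_\sigma}P_F\{\sqrt n\,|T_n-c_n(\sigma,F)|>\sigma x\sqrt v\}\le2\Phi(-x)\quad\text{for all }x>0.\tag{2}$$

For uniformly asymptotically normal estimates this says that the asymptotic variance never exceeds $\sigma^2v$. Let $v(\epsilon,\zeta)$ be the infimum of the attainable values.

Write $m_j(\kappa)=q\int_{-\kappa}^\kappa x^j\varphi(x)dx$, and define $k$ by

$$2\varphi(k)/k-2\Phi(-k)=\epsilon/q.\tag{3}$$

Put $a=m_0(k)$, $m_2=m_2(k)$ and $m_4=m_4(k)$. By (3) and integration by parts,

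$$2q\varphi(k)=k(1-a),\qquad a-m_2=k^2(1-a),\qquad 3m_2-m_4=k^4(1-a).\tag{4}$$

Huber [10] showed that the minimax variance is $1/a$ when $\sigma=1$ is known and $H$ is symmetric.

Both $a$ and $m_4$ decrease strictly in $\epsilon$. Define $\epsilon_0\approx0.3255$ by $a=\epsilon$, and define $\epsilon^*\approx0.0155$ by

$$m_4=(1-\epsilon)\int_{-k}^kx^4\varphi(x)dx=1.$$

Let $k^*\approx1.803$ be the value of $k$ at $\epsilon^*$. Finally put $A=a+m_2$, $\Gamma=m_2/\{a(a-m_2)\}$ and

$$\mathcal L=2(1+k^2)D\dot s-A\dot s^2-\Gamma\dot D^2-\frac{D^2}{1-a}.\tag{5}$$

Let $C(\epsilon)$ be the supremum of the time average of $\mathcal L$ over smooth periodic curves $(s(t),D(t))$, of any period, with $|s|\le1$. We prove the following.

* If $\epsilon>\epsilon^*$, then $v(\epsilon,\zeta)>1/a$ for every $\zeta>0$ (Theorem 2.1).
* If $\epsilon<\epsilon_0$, then $v(\epsilon,\zeta)=1/a+C(\epsilon)\zeta^2/a^2+o(\zeta^2)$ as $\zeta\to0$ (Theorem 3.1). Here $C(\epsilon)>0$ exactly when $\epsilon>\epsilon^*$.
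* With a completely unknown scale, $1/a$ is attained if $\epsilon$ is sufficiently small. It is attained for every $\epsilon<\epsilon^*$ if $H$ vanishes on $(-k^*\sigma,k^*\sigma)$ (Theorem 4.1).
* If $\epsilon<\epsilon^*$, then $1/a$ is attained over the whole of (1) for sufficiently small $\zeta$ (Theorem 4.2).

We do not decide whether $v(\epsilon,\infty)=1/a$ throughout $\epsilon\le\epsilon^*$.

The closest earlier work restricts the estimates or the contamination. Li and Zamar [12] treat unknown scale for M estimates under symmetric contamination. Huber [11, Section 4.9] and Collins [6] study trimmed means under asymmetric contamination. Fraiman, Yohai and Zamar [8] optimize over M estimates on the full neighbourhood. Salibian-Barrera and Zamar [13] prove uniform asymptotic normality there with an estimated scale. Collins [5] treats distributions with a normal centre and arbitrary tails; our scale estimate uses his idea of scores that vanish in the tails.

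All our estimates start from one functional. For $\lambda>0$, let $T_\lambda(F)$ be the minimizer (the midpoint of the minimizers, if there are several) of

$$R(t)=\max_x\Big\{\lambda\int_0^x(2F(y)-1)dy-\tfrac12(x-t)^2\Big\}.\tag{6}$$

Substituting $x=t+y$ shows that $R$ is convex. The functional is translation equivariant, and scale equivariant when $\lambda$ is rescaled too. The proof of Lemma 3.1 shows that, in our range of $\lambda$, it is the median of the law obtained by spreading the mass of a central interval uniformly, at height $1/(2\lambda)$. This flattening is a form of Maxwell's equal-area rule, or of partial balayage [9]. Estimates are obtained by inserting the empirical distribution $F_n$.

Below, $K$ and $c$ denote positive constants that may change from line to line.

## 2. A lower bound for all equivariant estimates

THEOREM 2.1. *Let $0<\epsilon<1$. Then $v(\epsilon,\zeta)\ge1/a$ for all $\zeta$, and*

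$$\liminf_{\zeta\to0}\zeta^{-2}\{a^2v(\epsilon,\zeta)-a\}\ge C(\epsilon).\tag{7}$$

*Moreover*

$$\tfrac12C_0\le C(\epsilon)\le C_0,\qquad C_0=\Gamma^{-1}\Big(1+k^2-\sqrt{A/(1-a)}\Big)_+^2,\tag{8}$$

*and $C_0>0$ if and only if $\epsilon>\epsilon^*$. In that case $v(\epsilon,\zeta)>1/a$ for all $0<\zeta\le\infty$. This remains true if $H$ must vanish on $(-k_1\sigma,k_1\sigma)$, for any fixed $k_1<k$.*

The proof moves a distribution along the line while its shape changes periodically. The same mechanism underlies the geometric theory of self-propulsion [14]. We first chain Le Cam's two-point bound along such a path.

LEMMA 2.1. *Let $f_t$, $0\le t\le\tau$, be densities such that $t\mapsto\sqrt{f_t}$ is continuously differentiable in $L^2$, with Fisher information $I(t)>0$. Suppose that $f_t$ is a translate of a member of $\mathcal P_{\sigma(t)}$, where $\sigma(t)$ is continuous, $|\log\sigma(t)|\le\zeta$ and $\sigma(\tau)=\sigma(0)$. If $f_\tau=f_0(\cdot-L)$ and $v$ is attainable, then*

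$$L\le\sqrt v\int_0^\tau\sigma(t)\sqrt{I(t)}\,dt.\tag{9}$$

PROOF. By equivariance, the centring constants $c_n(t)$ along the path can be chosen with $c_n(\tau)-c_n(0)=L$. Fix $0<y<x$ with $\Phi(-y)>2\Phi(-x)$. Divide $[0,\tau]$ at points $t_j$ so that $\int\sqrt I\,dt=2y/\sqrt n$ on each piece, except for a shorter last piece.

Such a family is uniformly locally asymptotically normal [2, Section 2.1]. Hence the total variation distance between the laws of the sample at $t_j$ and $t_{j+1}$ is at most $1-2\Phi(-y)+o(1)$, uniformly in $j$.

If the intervals $c_n(t_j)\pm\sigma(t_j)x\sqrt{v/n}$ for $j$ and $j+1$ were disjoint, (2) would make this distance at least $1-4\Phi(-x)-o(1)$. So consecutive intervals meet for large $n$. Adding their lengths gives (9) with an extra factor $x/y$. Let $x\to\infty$ with $y/x\to1$. QED

PROOF OF THEOREM 2.1. Take a smooth curve of period $\tau$ with $|s|\le1$, multiply it by a small $\zeta$, and call the result $(s,D)$. Put

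$$\sigma=e^s,\quad\theta(t)=\int_0^t\sigma,\quad z=\frac{x-\theta}\sigma,\quad g_t(x)=\frac{q\varphi(z)}\sigma,\quad\epsilon_\pm=\frac{\epsilon\pm D/k}2 .$$

Then $\partial_t\log g_t(x)=S(z)$, where $S(z)=z+\dot s(z^2-1)$. We shall add mass $\epsilon_+$ to the right tail of $g_t$ and mass $\epsilon_-$ to the left tail.

*Choice of the tails.* For $y_\pm$ near $\pm k$, let $z_\pm$ be the solutions of $S(z_\pm)=y_\pm$ near $\pm k$. Let $\bar S$ equal $S$ on $[z_-,z_+]$ and $y_\pm$ beyond $z_\pm$. Consider

$$J(y_+,y_-)=qE[S^2-(S-\bar S)^2](Z)+\sum_\pm(2\dot\epsilon_\pm y_\pm-\epsilon_\pm y_\pm^2).$$

Its stationarity equations are

$$\dot\epsilon_\pm=y_\pm\epsilon_\pm-qE[S(Z)-y_\pm;\ \pm Z>\pm z_\pm].\tag{10}$$

Write $y_\pm=\pm(k+d)+e$. Since $(S-\bar S)^2$ vanishes to second order at $z_\pm$, its expectation can be expanded to second order with $z_\pm$ held at $\pm k$. Using (3), and omitting terms of third order in $(\zeta,d,e)$, we get

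$$J=a+2\dot D+(m_4-2m_2+a)\dot s^2+\frac{2d\dot D}k+2e\{(a-m_2)\dot s-D\}-(1-a)(d^2+e^2).$$

By the implicit function theorem, (10) has a smooth periodic solution with $d,e,\dot d,\dot e=O(\zeta)$. By (4), the stationary value is

$$J=a+2\dot D+\frac{\dot D^2}{a-m_2}+A\dot s^2-2k^2D\dot s+\frac{D^2}{1-a}+O(\zeta^3).\tag{11}$$

*The path.* The edges $x_\pm(t)=\theta+\sigma z_\pm$ have speed $1+O(\zeta)$. Each $x$ therefore lies between them during exactly one time interval $[t_+(x),t_-(x)]$. Put $f_t(x)=g_t(x)$ during this interval. Continue by $\partial_t\log f_t(x)=y_+(t)$ before it, and by $\partial_t\log f_t(x)=y_-(t)$ after it.

Then $f_t$ has exponential tails and $\partial_t\log f_t=\bar S(z)$ is bounded and continuous. Also $f_{t+\tau}=f_t(\cdot-L)$ with $L=\int_0^\tau\sigma$.

We claim that $f_t\ge g_t$. For $t<t_+$,

$$\log\frac{f_t(x)}{g_t(x)}=\int_t^{t_+}(z-z_+)\{1+\dot s(z+z_+)\}\,dt'.$$

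For any fixed $z_0$ and small $\zeta$, the integrand is nonnegative if $z\le z_0$ at time $t$. If $z>z_0$ and $z_0$ is large, the claim follows from $\log f_t\ge-Kz$ and $\log g_t\le K-z^2/2$. The left tail is treated in the same way.

The excess masses $\int_{\pm x>\pm x_\pm}(f_t-g_t)dx$ are periodic. Differentiation shows that they satisfy the linear equations (10). These have only one periodic solution, because $y_\pm$ have constant signs. So the excess masses equal $\epsilon_\pm$, and $f_t$ is a translate of a member of $\mathcal P_{\sigma(t)}$. Its contamination vanishes on $[z_-,z_+]$ in standard units.

*The bound.* The information is $I=qE\bar S^2+\sum\epsilon_\pm y_\pm^2$, and (10) shows that $I=J$. Take the square root in (11) and use $\int\sigma\dot D=-\int\sigma D\dot s$ over a period. This gives

$$\int_0^\tau\sigma\sqrt{I/a}\,dt=\int_0^\tau\sigma\,dt-\frac1{2a}\int_0^\tau\mathcal L\,dt+O(\zeta^3).$$

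Now (9) yields (7). The curve $s=D=0$ has $I=a$ and yields $v\ge1/a$.

It remains to prove (8). Put $B=1+k^2$ and $B'=\sqrt{A/(1-a)}$. By (4),

$$(1-a)(B^2-B'^2)=1-m_4,$$

so $B>B'$ exactly when $\epsilon>\epsilon^*$. We have $2B'|D\dot s|\le A\dot s^2+D^2/(1-a)$. This gives $\mathcal L\le0$ if $B\le B'$. If $B>B'$, it bounds the average of $\mathcal L$ by that of $-2(B-B')s\dot D-\Gamma\dot D^2$, which is at most $C_0$.

For the lower bound take $s=\sin\omega t$ and $D=\beta\cos\omega t$, with $(1-a)\Gamma\omega^2=B/B'-1$ and the best $\beta$. The average is then $C_0/2$. The last assertions follow because $v(\epsilon,\zeta)$ increases with $\zeta$ and $z_\pm\to\pm k$. QED

## 3. Large-sample theory of $T_\lambda$

From now on $H$ may put mass at $\pm\infty$. The laws on $[-\infty,\infty]$ form a compact space under weak convergence, and $\mathcal P_\sigma$ is closed in it. Put

$$V(\kappa)=\frac{m_2(\kappa)+\kappa^2\{1-m_0(\kappa)\}}{m_0(\kappa)^2}.$$

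We link $\kappa$ to $\lambda$ by $\lambda=\kappa/m_0(\kappa)$. Differentiation and (4) give

$$\frac{d\log\kappa}{d\log\lambda}=\frac{m_0(\kappa)}{m_2(\kappa)},\qquad V(k)=\frac1a,\qquad V'(k)=0,\qquad V''(k)=\frac{2(1-a)m_2}{a^3}.\tag{12}$$

The next lemma is stated for $\sigma=1$. Other scales follow by rescaling.

LEMMA 3.1. *Let $F\in\mathcal P_1$ and $m_0(\kappa)>\epsilon$. Then $R$ has a unique minimizer $T$. At $t=T$ the maximizers in (6) avoid $(-\kappa,\kappa)$, and there is at least one on each side. For any such "contact pair" $l\le-\kappa$, $r\ge\kappa$, let $\psi$ be linear on $[l,r]$, equal to $-1$ on $[-\infty,l]$ and to $1$ on $[r,\infty]$. Put $\Delta=(r-l)/2-\kappa$ and $M=\lambda\int\psi\,dF$. Then*

$$T=\tfrac12(l+r)+M,\qquad\tfrac12|l+r|\le\Delta,\qquad|T|\le\lambda-\kappa,\tag{13}$$

$$|M|\le\lambda\{1-m_0(\kappa)\},\qquad\epsilon H[l,r]\le\Delta/\lambda,\tag{14}$$

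$$\lambda^2\int\psi^2dF\le V(\kappa)-\frac{2m_2(\kappa)}{\kappa\,m_0(\kappa)^2}\,\Delta.\tag{15}$$

PROOF. Fix $t$, and let $2\lambda u(x)$ be $R(t)$ minus the expression in braces in (6). Then $u\ge0$ and $u''=dx/(2\lambda)-dF$. The derivative $u'$ can only jump downwards. At a zero $x$ of $u$ there is therefore no atom, and $u'(x)=0$, that is,

$$x-t=\lambda(2F(x)-1).\tag{16}$$

On $[-\kappa,\kappa]$ define $u_0$ by $u_0(\pm\kappa)=0$ and $u_0'(x)=x/(2\lambda)-q\{\Phi(x)-\frac12\}$. This derivative is odd, vanishes at $\pm\kappa$, and is negative on $(0,\kappa)$. So $u_0>0$ on $(-\kappa,\kappa)$. Since $(u-u_0)''=-\epsilon\,dH$, the difference $u-u_0$ is concave. It is nonnegative at the endpoints, so $u\ge u_0$. Thus every maximizer has $|x|\ge\kappa$.

For such $x$, the number $2F(x)-1$ has the sign of $x$ and modulus at least $m_0(\kappa)-\epsilon$. The one-sided derivatives of $R$ are the extreme values of $x-t$ over the maximizers. By (16) they are bounded away from zero, and they have the sign of $t$ when $|t|>\lambda$. Hence $R$ has a unique minimizer, with maximizers on both sides.

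The identity $u(l)=u(r)$ is the first part of (13). The other parts follow from $l\le-\kappa$, $r\ge\kappa$ and (16). Equation (16) also gives

$$F[l,r]=(\kappa+\Delta)/\lambda,\qquad M=\lambda\{1-F(l)-F(r)\},$$

and these imply (14).

Put $h=\kappa+\Delta$ and $U=2\int u_0=\kappa^3/(3\lambda)-m_2(\kappa)$. Integrating $1-\psi^2$ against $u''$ by parts,

$$\int(1-\psi^2)dF=\frac{2h}{3\lambda}+\frac2{h^2}\int_l^ru\ \ge\ \frac{2h}{3\lambda}+\frac U{h^2}.$$

The right side is convex in $h$. At $h=\kappa$ its value is $m_0(\kappa)-m_2(\kappa)/\kappa^2$ and its slope is $2m_2(\kappa)/\kappa^3$. This proves (15). QED

Contact pairs need not be unique, so we use sets of gradients. Call a continuous functional $T$ *regular* on an open set if each $F$ there has a nonempty set $\partial T(F)$ of continuous functions on $[-\infty,\infty]$ with the following properties.

(a) Their total variations are locally bounded in $F$. If $F_j\to F$ and $\chi_j\in\partial T(F_j)$, then a subsequence converges uniformly to a member of $\partial T(F)$.

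(b) Along any segment $F_t=(1-t)F_0+tF_1$ in the set, $T(F_t)$ is Lipschitz. For almost every $t$ its derivative equals $\int\chi\,d(F_1-F_0)$ for every $\chi\in\partial T(F_t)$.

Smooth functions of regular functionals are regular by the chain rule. So is $\int w(x-T(F))dF(x)$ for $w\in C_c^\infty$.

LEMMA 3.2. *Let $\lambda(\cdot)$ be regular near $F$, and let $(\lambda(F),F)$ satisfy the conditions of Lemma 3.1. Then $G\mapsto T_{\lambda(G)}(G)$ is regular near $F$. Its gradients are $\lambda\psi+M\chi$, where $\psi$ comes from a contact pair and $\chi\in\partial\log\lambda$.*

PROOF. The maximizers in (6) satisfy $|x-t|\le\lambda$ and have a closed graph in $(t,\lambda,F)$. Near $F$ they therefore stay away from $0$, and the slopes of $R$ stay away from $0$. It follows that the minimizer is unique and continuous, and that it is Lipschitz in $\lambda$ and in the Kolmogorov distance. Property (a) also follows.

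Along a segment, consider a time at which $\lambda$, $T$ and $\min R$ are differentiable. The expression in braces in (6), at $t=T$ and a fixed contact point, touches $\min R$ from below at that time. So the two have the same derivative. Subtracting these relations for $l$ and $r$ shows that $T=\frac12(l+r)+\lambda\int\psi\,dF$ may be differentiated with $l$ and $r$ fixed. This is (b). QED

LEMMA 3.3. *Let $T$ be regular near every $F$ in a compact set of pairs $(\sigma,F)$. Suppose that $\operatorname{Var}_F\chi\le\sigma^2v$ for all these pairs and all $\chi\in\partial T(F)$, where $v>0$. Then $T(F_n)$ satisfies (2) over this set.*

PROOF. Fix $\delta>0$. By (a) and compactness there is a radius, common to all pairs, with the following property. On the Kolmogorov ball $\mathcal N$ of that radius about $F$, every gradient $\chi$ has total variation at most $K$ and satisfies $\operatorname{Var}_F\chi\le\sigma^2(v+\delta)$.

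For bounded $h$, let $p(h)$ be the supremum of $|\int h\,d\chi|$ over these gradients. By (b), $T$ is 1-Lipschitz for the seminorm $p$ on $\mathcal N$. Hence

$$\tilde T(h)=\inf_{G\in\mathcal N}\{T(G)+p(h-G)\}$$

is a 1-Lipschitz extension of $T$.

Couple the uniform empirical process with a Brownian bridge $B$ so that their uniform distance tends to zero in probability. Since $p\le K\|\cdot\|_\infty$, the variable $\sqrt n\,T(F_n)$ differs from

$$Y=\sqrt n\,\tilde T(F+n^{-1/2}B\circ F)$$

by $o_P(1)$, uniformly over the pairs. If $h(0)=h(1)=0$ and $h'\in L^2$, then

$$\Big|\int h\circ F\,d\chi\Big|=\Big|\int_0^1\chi(F^{-1}(u))h'(u)du\Big|\le\|h'\|_2(\operatorname{Var}_F\chi)^{1/2}.$$

So $Y$ is Lipschitz in the Cameron–Martin norm of $B$, with constant $\sigma\sqrt{v+\delta}$. The Gaussian isoperimetric inequality [4] states that such a variable satisfies

$$P\{|Y-\operatorname{med}Y|>\sigma x\sqrt{v+\delta}\}\le2\Phi(-x).$$

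Take $c_n=n^{-1/2}\operatorname{med}Y$ and let $\delta$ tend to zero slowly with $n$. QED

THEOREM 3.1. *If $0<\epsilon<\epsilon_0$, then as $\zeta\to0$,*

$$v(\epsilon,\zeta)=\frac1a+\frac{C(\epsilon)}{a^2}\zeta^2+o(\zeta^2).$$

PROOF. By Theorem 2.1 only the upper bound is needed. Fix $C'>C(\epsilon)$.

*Step 1: a potential in the plane.* We use the standard dual description of Mañé's critical value [7]. Put $\mathcal L_0=\mathcal L-2\frac d{dt}(sD)$ and

$$\mathcal H(s,D,p_1,p_2)=\max_{\dot s,\dot D}\{\mathcal L_0+2p_1\dot s+2p_2\dot D\}=\frac{(p_2-s)^2}\Gamma+\frac{(p_1+k^2D)^2}A-\frac{D^2}{1-a}.$$

For bounded $s,p_1,p_2$ this tends to $-\infty$ with $|D|$, since $A-k^4(1-a)=m_4-2m_2+a>0$.

Choose $\rho>1$ with $\rho^2C(\epsilon)<C'$. By homogeneity, $\int(C'-\mathcal L_0)dt\ge0$ on every closed piecewise smooth curve in the strip $|s|\le\rho$. Let $2\Theta_0(s,D)$ be the infimum of this integral over paths in the strip from the origin to $(s,D)$.

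Appending straight segments shows that $\Theta_0$ is finite and locally Lipschitz. It also shows that $\mathcal H(s,D,\nabla\Theta_0)\le C'$ almost everywhere. For large $|D|$ we have $C'-\mathcal L_0\ge|\dot D|$, so $\Theta_0\to\infty$ with $|D|$. For large $N$, the function $\min(\Theta_0-N,0)$ therefore has bounded support and satisfies the same inequality.

Now mollify, using the convexity of $\mathcal H$ in $(p_1,p_2)$. After an arbitrarily small increase of $C'$ we obtain $\Theta_1\in C_c^\infty(\mathbb R^2)$ with $\mathcal H(s,D,\nabla\Theta_1)\le C'$ for $|s|\le1$.

*Step 2: test functions.* For a function $\omega$ vanishing outside $(-k,k)$, put $\beta=qEZ\omega(Z)$ and

$$Q(s,D,\omega)=\frac{s^2}\Gamma+\frac{2s\beta}{a\Gamma}-\frac{\beta^2}a+qE\omega^2-(D+qE\omega)^2.$$

On $(-k,k)$ take $w_2(x)=-ax/m_2$ and a basis $w_1,w_3$ of the span of $1$ and $x^2$, so that

$$qE(Z^2-1)w_1=1,\qquad qEZw_2=-a,\qquad qE(Z^2-1)w_3=0.\tag{17}$$

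Then $\min_{p_3}Q(s,D,\sum p_jw_j)=\mathcal H(s,D,p_1,p_2)$. Indeed, the odd part of $\omega$ and the terms in $s$ contribute $(p_2-s)^2/\Gamma$. By Lagrange's method, the best even part is $e+b(x^2-1)$, where

$$Ab=p_1+k^2D,\qquad e=D/(1-a)-k^2b.$$

It contributes $Ab^2-D^2/(1-a)$.

For large $|D|$ we have $\nabla\Theta_1=0$, and $p_3=0$ already gives $Q=s^2/\Gamma-D^2\le C'$. As $Q$ is convex in $p_3$, we may cut off the optimal $p_3(s,D)$. Multiplying $\Theta_1(s,D)+Np_3(s,D)$ by a cutoff in $N$ gives $\Theta\in C_c^\infty(\mathbb R^3)$ with

$$Q\Big(s,D,\sum_j\partial_j\Theta(s,D,0)w_j\Big)\le C'\qquad(|s|\le1).\tag{18}$$

Replace the $w_j$ by close $L^2$ approximations in $C_c^\infty(-k,k)$ that have the same parity and satisfy (17). This again increases $C'$ arbitrarily little.

*Step 3: the estimate.* Put $T^0=T_{k/a}$ and

$$Y_j(F)=\int w_j(x-T^0(F))dF(x)-qEw_j,\qquad T=T^0+a^{-1}\zeta^2\Theta(Y/\zeta).$$

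This functional is translation equivariant. Since $a>\epsilon$, it is regular near the model for small $\zeta$. Its gradients, multiplied by $a$, are

$$\chi=(1-\zeta\beta/a)k\psi+\zeta\omega,\qquad\omega=\sum_j\partial_j\Theta(Y/\zeta)w_j(\cdot-T^0),\qquad\beta=\int\omega'dF.$$

Let $F\in\mathcal P_\sigma$, with $s=\log\sigma$ and $|s|\le\zeta$. Put $D=k\int\psi\,dF$. By (12) and (15), with $\kappa$ and $\Delta$ in units of $\sigma$,

$$\frac k{\sigma\kappa}=1+\frac s{a\Gamma}+O(\zeta^2),\qquad\sigma^{-2}k^2\int\psi^2dF\le a+\frac{s^2}\Gamma-c\Delta+O(\zeta^3).$$

We need only consider the case $\operatorname{Var}_F\chi>a\sigma^2$. Then $\Delta+D^2=O(\zeta)$. By (13), $T^0$ is small, so $\omega$ is supported in $(-\sigma\kappa,\sigma\kappa)$. There $\psi(x)=x/(\sigma\kappa)+O(\Delta)$, and by (14) the contamination has mass $O(\Delta)$. Integration by parts against the normal density gives

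$$\sigma^{-2}k\int\psi\omega\,dF=\frac k{\sigma\kappa}\beta+O(\Delta).$$

Expanding the variance, we obtain

$$\begin{aligned}\sigma^{-2}\operatorname{Var}_F\chi\le{}&a+\frac{s^2}\Gamma+\frac{2\zeta s\beta}{a\Gamma}-\frac{\zeta^2\beta^2}a+\zeta^2\int\omega^2dF\\&-\sigma^{-2}\Big\{\Big(1-\frac{\zeta\beta}a\Big)D+\zeta\int\omega\,dF\Big\}^2-c\Delta+O(\zeta^3).\end{aligned}\tag{19}$$

Hence in fact $\Delta=O(\zeta^2)$ and $D=O(\zeta)$. Now (13) gives $T^0=D/a+O(\zeta^2)$, and (17) gives $Y=(s,D,0)+O(\zeta^2)$. By (18) at the point $(s/\zeta,D/\zeta)$, the right side of (19) is at most $a+C'\zeta^2+O(\zeta^3)$. Lemma 3.3 completes the proof. QED

## 4. Large-sample theory with an estimated scale

Throughout this section $\epsilon<\epsilon^*$, so that $k>k^*$ and $m_4(k^*)>1$.

Choose an even $w\in C_c^\infty(-k^*,k^*)$ close in $L^2$ to $x^21_{\{|x|<k^*\}}$, and put

$$\omega_0=\frac w{qE(Z^2-1)w(Z)}.$$

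If the approximation is close enough, then

$$(1+qE\omega_0)^2>qE\omega_0^2,\qquad m_2>(a-m_2)\,|qE\omega_0|.\tag{20}$$

To see this, take the limiting function. The first inequality then reads $m_4(k^*)^2>m_4(k^*)$. The second follows from $m_2(k^*)\le m_2$ and $m_4(k^*)-m_2(k^*)>1-m_2>a-m_2$.

Choose also an odd $w_0\in C_c^\infty(-k^*,k^*)$ with $Ew_0'(Z)\ne0$. Given pilot values $(\theta_0,\sigma_0)$, consider the kernel equations

$$\int w_0\Big(\frac{x-\theta}{\hat\sigma}\Big)dF(x)=0,\qquad\int w\Big(\frac{x-\theta}{\hat\sigma}\Big)dF(x)=qEw(Z).\tag{21}$$

Define $\hat\sigma(F)$ by their solution in the box $|\theta-\theta_0|\le\rho\sigma_0$, $|\log(\hat\sigma/\sigma_0)|\le\rho$, for a small fixed $\rho$. If there is not exactly one solution, put $\hat\sigma=\sigma_0$.

Let $F\in\mathcal P_1$ and $\eta=\epsilon H(-k^*,k^*)$. When $\eta=0$, the point $(0,1)$ solves (21) and the Jacobian there is diagonal and invertible. Suppose that $\eta$ is small and that the pilot values stay close to $(0,1)$ near $F$. The inverse function theorem then shows that $\log\hat\sigma$ is regular near $F$, with a single gradient $\omega$, and

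$$|\log\hat\sigma|+\|\omega-\omega_0\|_\infty\le K\eta.\tag{22}$$

Here $K$, $\rho$ and the required smallness depend only on $w$ and $w_0$.

LEMMA 4.1. *In this situation let $\kappa\ge k^*$ and $0\le t\le1$, and let $\gamma=\min\{1,(1+qE\omega_0)^2-qE\omega_0^2\}$. For every contact pair,*

$$\begin{aligned}\operatorname{Var}_F(\lambda\psi+tM\omega)\le{}&V(\kappa)-\gamma M^2+K\lambda|M|\eta\\&-\frac{2\Delta}{\kappa\,m_0(\kappa)^2}\big[m_2(\kappa)-\kappa^2\{1-m_0(\kappa)\}|qE\omega_0|\big].\end{aligned}\tag{23}$$

*Moreover $\eta\le\Delta/\lambda$, and the square bracket is positive at $\kappa=k$.*

PROOF. The variance equals

$$\lambda^2\int\psi^2dF+2tM\lambda\int\psi\omega\,dF+M^2\Big\{t^2\int\omega^2dF-\Big(1+t\int\omega\,dF\Big)^2\Big\}.$$

In the last two terms replace $\omega$ by $\omega_0$ and $F$ by $q\Phi$. By (22) and $|M|\le\lambda$, this costs at most $K\lambda|M|\eta$. The expression in braces is then convex in $t$, and so is at most $-\gamma$.

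Since $\omega_0$ is even and $\psi$ is linear on its support, (13) gives $|qE\psi\omega_0|\le\Delta|qE\omega_0|/\kappa$. Now (14) and (15) give (23). The last assertions follow from (14), (4) and (20). QED

THEOREM 4.1. *With a completely unknown scale, the value $1/a$ is attained by a location and scale equivariant estimate in each of the following cases:*

(i) *$\epsilon<\epsilon^*$ and $H$ vanishes on $(-k^*\sigma,k^*\sigma)$;*

(ii) *$H$ is arbitrary and $\epsilon<\epsilon_1$, where $\epsilon_1>0$ is an absolute constant.*

PROOF. We first choose the pilot values. For $0\le p\le\epsilon$ and $j=1,2,3$, put $z_j(p)=\Phi^{-1}((j/4-p)/q)$. The ratio $(z_3-z_2)/(z_2-z_1)$ is strictly monotone in $p$, because $(\Phi^{-1})'$ is strictly log-convex. Choose $p$ to bring this ratio closest to the corresponding ratio for the quartiles of $F$. Then choose $(\theta_0,\sigma_0)$ so that $\theta_0+\sigma_0z_1$ and $\theta_0+\sigma_0z_3$ are the outer quartiles of $F$.

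These values are equivariant and are continuous near the model. For $F\in\mathcal P_1$ they equal $(0,1)$ in case (i), and are within $O(\epsilon)$ of $(0,1)$ in general.

Take $T=T_\lambda$ with $\lambda=k\hat\sigma/a$; use the median if tied quartiles leave the pilot values undefined. By equivariance we may assume $\sigma=1$. By Lemmas 3.2 and 3.3 it suffices to bound (23), with $t=1$, by $1/a$.

In case (i) we have $\eta=0$ and $\kappa=k$, and the bound is immediate.

In case (ii), fix $w$ and $w_0$ for one value of $\epsilon$ and keep them as $\epsilon\to0$. The first inequality in (20) persists as $q$ increases, so $\gamma>0$. By (3), $k\to\infty$ and $\epsilon k^2\to0$. By (12) and (22), $\kappa=k(1+O(\eta))$. Since $V''$ is bounded on $[k/2,2k]$, uniformly in $\epsilon$,

$$V(\kappa)-1/a\le Kk^2\eta^2=o(1)\eta.$$

By (14), $\lambda|M|\le\lambda^2\{1-m_0(\kappa)\}\to0$. The square bracket in (23) tends to $1$, so the last term of (23) is at most $-\Delta/\lambda\le-\eta$ for small $\epsilon$. All these estimates are uniform in $H$. Thus (23) is at most $1/a-\eta+o(1)\eta\le1/a$. QED

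THEOREM 4.2. *For every $\epsilon<\epsilon^*$ there is $\zeta>0$ such that $1/a$ is attained over all $F\in\mathcal P_\sigma$ with $|\log\sigma|\le\zeta$.*

PROOF. Let $T^0=T_{k/a}$, and use the pilot values $(T^0,1)$ in (21). Put

$$\mathcal Z=\{F\in\mathcal P_1:\ H(-k,k)=0,\ T^0(F)=0\}.$$

Let $\mathcal V$ be a small neighbourhood of this compact set. For small $\zeta$, both $|T^0|$ and $\eta$ are as small as we please at the points of the model in $\mathcal V$. In particular (22) applies there after rescaling.

*A cutoff.* Take a sequence $w_j\in C_c^\infty(-k,k)$ that determines measures on $(-k,k)$, and put $Y_j=\int w_j(x-T^0)dF-qEw_j$. All the $Y_j$ vanish on $\mathcal Z$.

Conversely, suppose that they all vanish at some $F\in\mathcal P_1$. Then $F$ has density $q\varphi(x-T^0)$ on $(T^0-k,T^0+k)$. This interval contains $0$, by (13) and $a>1/2$. Since $F\ge q\Phi$ as measures, $T^0=0$, and hence $F\in\mathcal Z$.

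By compactness there is a smooth function $\xi$ of finitely many $Y_j$, with values in $[0,1]$, that has the following two properties. It equals $1$ near $\mathcal Z$. For small $\zeta$, it vanishes near every point of the model outside $\mathcal V$. It does not depend on $\zeta$.

*The estimate.* Let $h$ be smooth, with $0\le h'\le1$, $|h|\le2\zeta$, and $h(y)=y$ for $|y|\le\zeta$. Take $T=T_\lambda$ with

$$\lambda=(k/a)\exp\{\xi\,h(\log\hat\sigma)\}.$$

This functional is translation equivariant and regular near the model. Its gradients are

$$\lambda\psi+tM\omega+Mh(\log\hat\sigma)\chi,\qquad t=\xi h'(\log\hat\sigma),\quad\chi\in\partial\xi.$$

The last term is $O(\zeta)$.

Work in units of $\sigma$. On $\mathcal V$, (13) and $\eta\le\Delta/\lambda$ give $|M|\eta\le K(|T|+\eta)\Delta$. If $\mathcal V$ and $\zeta$ are small enough, (23) therefore yields

$$\operatorname{Var}_F(\lambda\psi+tM\omega)\le V(\kappa)-c(\Delta+M^2).\tag{24}$$

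Outside $\mathcal V$ we have $t=0$, and (24) follows from (15).

Since $V(\kappa)=1/a+O(\zeta^2)$, a gradient can have variance above $1/a$ only if $\Delta+M^2=O(\zeta)$. By (13), (14) and compactness, such an $F$ approaches $\mathcal Z$ as $\zeta\to0$. So for small $\zeta$ it lies where $\xi$ is identically $1$, and then $\chi=0$. There, by (22),

$$|h(\log\hat\sigma)-\log\sigma|\le|\log\hat\sigma-\log\sigma|\le K\eta\le K\Delta.$$

By (12), $V(\kappa)\le1/a+K\Delta^2$. As $\Delta=O(\zeta)$, the right side of (24) is at most $1/a$ after all. Lemma 3.3 completes the proof. QED

## 5. Concluding remarks

1. The loss in Theorem 2.1 comes from the interaction of scale and asymmetry. In (5), $s$ is the logarithm of the scale and $D/k$ is the difference between the contaminating masses in the two tails. If either is held constant, the average of $\mathcal L$ is nonpositive. If they oscillate out of phase, the average can be positive, and this happens exactly when $m_4<1$. The distribution then travels further per unit of Fisher information than Huber's least favourable distribution does.

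2. At $\epsilon=0.1$, (8) places the relative excess over Huber's bound between about $0.35\zeta^2$ and $0.70\zeta^2$, to leading order. By (12), the maximal variance of $T_{k/a}$, which ignores the uncertainty in scale, has relative excess about $1.75\zeta^2$. Estimating the scale thus recovers part of the loss, and no equivariant procedure recovers all of it.

3. Criterion (2) concerns uniform concentration about a centre that depends on the shape. It says nothing about bias relative to $\mu$. This suits calibrated formulas such as those of [1], and comparisons of samples with a common shape. We have proved (2) for our estimates, and we do not claim a normal limit at distributions with several contact pairs.

4. The constant $\epsilon_1$ in Theorem 4.1 and the interval of scales in Theorem 4.2 are not explicit. We conjecture that $v(\epsilon,\infty)=1/a$ for all $\epsilon\le\epsilon^*$. Theorem 2.1 shows that this range cannot be enlarged. Exact attainment at $\epsilon=\epsilon^*$, and the value of $v(\epsilon,\infty)$ for $\epsilon>\epsilon^*$, also remain open.

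## REFERENCES

[1] Ahmad, I. A. (1982). Nonparametric estimation of the location and scale parameters based on density estimation, *Ann. Inst. Statist. Math.*, **34**, A, 39–53.

[2] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins Univ. Press, Baltimore.

[3] Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location, *Ann. Statist.*, **3**, 1045–1069.

[4] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space, *Invent. Math.*, **30**, 207–216.

[5] Collins, J. R. (1976). Robust estimation of a location parameter in the presence of asymmetry, *Ann. Statist.*, **4**, 68–85.

[6] Collins, J. R. (1986). Maximum asymptotic variances of trimmed means under asymmetric contamination, *Ann. Statist.*, **14**, 348–354.

[7] Contreras, G., Iturriaga, R., Paternain, G. P. and Paternain, M. (1998). Lagrangian graphs, minimizing measures and Mañé's critical values, *Geom. Funct. Anal.*, **8**, 788–809.

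[8] Fraiman, R., Yohai, V. J. and Zamar, R. H. (2001). Optimal robust M-estimates of location, *Ann. Statist.*, **29**, 194–223.

[9] Gustafsson, B. and Sakai, M. (1994). Properties of some balayage operators, with applications to quadrature domains and moving boundary problems, *Nonlinear Anal.*, **22**, 1221–1245.

[10] Huber, P. J. (1964). Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**, 73–101.

[11] Huber, P. J. (1981). *Robust Statistics*, Wiley, New York.

[12] Li, B. and Zamar, R. H. (1991). Min–max asymptotic variance of M-estimates of location when scale is unknown, *Statist. Probab. Lett.*, **11**, 139–145.

[13] Salibian-Barrera, M. and Zamar, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown, *Ann. Statist.*, **32**, 1434–1447.

[14] Shapere, A. and Wilczek, F. (1989). Geometry of self-propulsion at low Reynolds number, *J. Fluid Mech.*, **198**, 557–585.
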